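# The Lévy Laplacian in Large Data Limits of Laplace Learning for Diffusion Path Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laplace learning infers labels by penalizing a Dirichlet energy on a graph built from the data. For Gaussian data on a Hilbert space, Zhong, Korolev and Thorpe obtained the continuum Dirichlet energy as the pointwise limit, under a spectral condition that fails for Brownian paths in $L^2$. We ask what the graph energy measures for such data. For Brownian motion, the Brownian bridge and a class of scalar diffusions with multiplicative noise, we prove that the graph Laplacian with bandwidth $\varepsilon$ has order $\varepsilon$ instead of $\varepsilon^2$. After rescaling it converges to a weighted Lévy Laplacian, whose square is an additional term in the pointwise limit of the energy. The Mosco limit is nevertheless the Dirichlet energy, so minimizing over a fixed model and minimizing over all functions lead to different continuum problems. For Gaussian data, we show that the Dirichlet energy is the pointwise limit for all $C^2$ functions if and only if the covariance eigenvalues satisfy $k^2\lambda_k\to0$.

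## 1 Introduction

Graph-based semi-supervised learning uses unlabeled data to decide which labeling functions count as smooth. In Laplace learning [17], nearby feature vectors are joined by weighted edges and smoothness is measured by a graph Dirichlet energy. The same energy serves as a penalty when the labeling function is drawn from a prescribed model [2].

Let $x_1,\dots,x_n$ be independent samples from a probability measure $\mu$ on a Hilbert space $X$. We consider the normalized energy
$$
\mathcal E_{\varepsilon,n}(u)=\frac1{n\varepsilon^2}\sum_{i,j=1}^nP_{ij}|u(x_i)-u(x_j)|^2,\qquad P_{ij}=\frac{W(x_i,x_j)}{\sum_{l=1}^nW(x_i,x_l)},
$$
where $W(x,y)=e^{-\|x-y\|^2/\varepsilon^2}$.

For data with a smooth positive density $\varrho$ on $\mathbb R^d$, the graph Laplacian $\varepsilon^{-2}(I-P)$ approximates $-\frac14(\Delta+2\nabla\log\varrho\cdot\nabla)$ [4, 9]. In the usual finite-dimensional settings the pointwise and variational limits of graph energies agree on smooth functions [7, 15]. Recent work treats unions of manifolds [3] and, at fixed bandwidth, measures with coarse doubling and Poincaré properties [5].

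The closest work to ours is that of Zhong, Korolev and Thorpe [16]. For Gaussian $\mu$ in infinite dimensions they obtain
$$
\lim_{\varepsilon\to0}\lim_{n\to\infty}\mathcal E_{\varepsilon,n}(u)=\mathcal D(u):=\frac12\int_X\|Du\|^2\,d\mu. \tag{1.1}
$$
When one norm is used both for the weights and for the regularity of $u$, they require the covariance eigenvalues to satisfy $\sum_k\sqrt{\lambda_k}<\infty$. The Brownian bridge in $L^2(0,1)$, one of their two numerical examples, just fails this condition. They therefore place it in $H^{-0.01}$, expecting little numerical difference.

Our question is what the limit is in $L^2$ itself. For the Brownian bridge the answer is
$$
\mathcal D(u)+\frac1{128}\int_X(\Delta_Lu)^2\,d\mu,
$$
where $\Delta_L$ is the Laplacian that Lévy introduced in 1922, following Gâteaux's work on means over spheres in $L^2$ [11, 6]. We prove a corresponding formula for diffusions with state-dependent volatility, to which the explicit Gaussian calculations of [16] do not apply. For these, (1.1) fails even for linear functions.

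We also identify the variational limit, which is left open in [16]. For the same class of data it is $\mathcal D$, with no extra term. As in [16], all limits are taken first in $n$ and then in $\varepsilon$.

Several of the ingredients are classical. The Leibniz rule for $\Delta_L$ is discussed in [1], and a relation between $\Delta_L$ and quadratic variation in [10]. The law of a neighbor of $x$ has the form of a posterior distribution under small observation noise, and linearizing such laws is familiar from filtering [14]. Here the first nonlinear correction also contributes to the limit. Our variational lower bound adapts the proof of the van Trees inequality [8]. We know of no earlier appearance of the Lévy Laplacian as a limit of graph Laplacians built from data.

Section 2 states the assumptions and results. Section 3 collects facts about Gaussian measures and one-dimensional resolvents. The proofs are in Section 4, and Section 5 lists some open questions.

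## 2 Setting and Main Results

The first assumption is in force throughout.

**Assumption 2.1.** $X$ is a separable Hilbert space, the $x_i$ are i.i.d. with law $\mu$, and $\int\|x\|^p\,d\mu<\infty$ for every $p<\infty$.

Set $p_\varepsilon(x,y)=W(x,y)/\int W(x,y')\,d\mu(y')$ and
$$
P_\varepsilon u(x)=\int u(y)p_\varepsilon(x,y)\,d\mu(y),\qquad
\mathcal E_\varepsilon(u)=\frac1{\varepsilon^2}\iint|u(y)-u(x)|^2p_\varepsilon(x,y)\,d\mu(y)\,d\mu(x).
$$
By the law of large numbers, $I-P_\varepsilon$ is the large data limit of the graph Laplacian $I-P$. We write $\operatorname{Var}_x$ and $\operatorname{Cov}_x$ for variance and covariance under $p_\varepsilon(x,y)\,d\mu(y)$. The norm of $L^q(0,1)$ is written $|\cdot|_q$.

**Assumption 2.2.** $X=L^2(0,1)$, and $\gamma$ is the law of standard Brownian motion or of the standard Brownian bridge. The measure $\mu$ is the law of $x=F\circ v$, where $v$ has law $\rho\gamma$ and:

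1. $F\in C^3(\mathbb R)$, $0<\sigma_-\le F'\le\sigma_+<\infty$, and $F''$ and $F'''$ are bounded;
2. $|\log\rho(v)-\log\rho(w)|\le c_\rho|v-w|_\infty$ for all $v,w\in C[0,1]$.

We call $\sigma=F'\circ F^{-1}$ the volatility.

**Remark 2.3.** This covers solutions of $dx=b(x)\,dt+\sigma(x)\,dB$ with a deterministic initial value, where $b\in C_b^2$, $\sigma\in C_b^3$ and $\inf\sigma>0$. Indeed, solve $F'=\sigma(F)$ with $F(0)=x(0)$, and put $\tilde b=(b/\sigma-\sigma'/2)\circ F$. The formulas of Itô and Girsanov give
$$
\log\rho(v)=\int_0^{v(1)}\tilde b(r)\,dr-\frac12\int_0^1(\tilde b^2+\tilde b')(v(t))\,dt.
$$

Our test functions are smooth functions of time averages.

**Definition 2.4.** Let $\mathcal T$ be the algebra of functions
$$
u(x)=\varphi(I_1(x),\dots,I_d(x)),\qquad I_l(x)=\int_0^1f_l(t,x(t))\,dt.
$$
Here $\varphi\in C^2(\mathbb R^d)$ has derivatives of polynomial growth. Each $f_l$ is measurable and $C^3$ in its second variable. With primes denoting derivatives in that variable, $f_l(\cdot,0)$, $f_l'(\cdot,0)$, $f_l''$ and $f_l'''$ are bounded. We define
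$$
Du(x)(t)=\sum_l\partial_l\varphi\;f_l'(t,x(t)),\qquad D_L^2u(x)(t)=\sum_l\partial_l\varphi\;f_l''(t,x(t)),
$$
$$
\Delta_\sigma u(x)=\int_0^1\Big[\sigma(x(t))\,D_L^2u(x)(t)+2\sigma'(x(t))\,Du(x)(t)\Big]dt.
$$

The function $Du$ is the gradient of $u$. The Gâteaux Hessian is multiplication by $D_L^2u$ plus an operator of finite rank. Hence these objects do not depend on the representation of $u$. For $\sigma\equiv1$, the operator $\Delta_\sigma$ is the Lévy Laplacian $\Delta_L$.

**Theorem 2.5 (Pointwise Limit).** *Let Assumption 2.2 hold and let $u\in\mathcal T$. As $\varepsilon\to0$,*
$$
\frac{u-P_\varepsilon u}{\varepsilon}\to\frac{\Delta_\sigma u}{8\sqrt2},\qquad
\frac{\operatorname{Var}_x(u)}{\varepsilon^2}\to\frac12\|Du(x)\|^2 \tag{2.1}
$$
*in $L^p(\mu)$ for every $p<\infty$. Moreover, almost surely,*
$$
\lim_{\varepsilon\to0}\lim_{n\to\infty}\mathcal E_{\varepsilon,n}(u)=\mathcal E_0(u):=\mathcal D(u)+\frac1{128}\int_X(\Delta_\sigma u)^2\,d\mu. \tag{2.2}
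$$

**Remark 2.6.** The second-order term in (2.1) has the opposite sign to its finite-dimensional counterpart. For the Brownian bridge and $u=\|x\|^2$, the limit (2.2) is $\frac13+\frac1{32}$, whereas $\mathcal D(u)=\frac13$. If the first $m$ Fourier modes are omitted from the norm, then $\mathcal D(u)\le2/(\pi^2m)$ while the extra term remains $\frac1{32}$. For a general diffusion and $u(x)=\int_0^1x(t)\,dt$, the limit is
$$
\frac12+\frac1{32}\,\mathbb E\Big(\int_0^1\sigma'(x(t))\,dt\Big)^2.
$$

Let $H^1(\mu)$ be the space of $u\in L^2(\mu)$ with a weak gradient in $L^2(\mu;X)$, as defined in Section 3.1. We set $\mathcal D=+\infty$ on the rest of $L^2(\mu)$.

**Theorem 2.7 (Variational Limit).** *Under Assumption 2.2, $\mathcal E_\varepsilon$ converges to $\mathcal D$ on $L^2(\mu)$ in the sense of Mosco [12]. That is:*

1. *if $u_\varepsilon\to u$ weakly, then $\liminf\mathcal E_\varepsilon(u_\varepsilon)\ge\mathcal D(u)$;*
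2. *for every $u$ there are $u_\varepsilon\to u$ strongly with $\mathcal E_\varepsilon(u_\varepsilon)\to\mathcal D(u)$.*

The two limits describe two different learning procedures.

**Corollary 2.8.** *Let Assumption 2.2 hold, let $\ell$ be bounded and measurable, and put $J_{\varepsilon,n}(u)=\mathcal E_{\varepsilon,n}(u)+\frac1n\sum_i|u(x_i)-\ell(x_i)|^2$.*

1. *Let $u_{\varepsilon,n}$ minimize $J_{\varepsilon,n}$ over all functions on the vertices, and let $u_*$ minimize $\mathcal D(u)+\|u-\ell\|_{L^2(\mu)}^2$. Then*
$$
\lim_{\varepsilon\to0}\limsup_{n\to\infty}\mathbb E\,\frac1n\sum_i|u_{\varepsilon,n}(x_i)-u_*(x_i)|^2=0.
$$
2. *Let $\mathcal V\subset\mathcal T$ be a finite-dimensional subspace. In the same iterated limit, the minimizers of $J_{\varepsilon,n}$ over $\mathcal V$ converge almost surely to the minimizer of $\mathcal E_0(u)+\|u-\ell\|_{L^2(\mu)}^2$ over $\mathcal V$.*

The last result shows that Brownian paths lie exactly at the boundary of validity of (1.1). As in [16], $u\in C^2(X)$ means that $u$ is twice Fréchet differentiable, that $x\mapsto D^2u(x)h$ is continuous for each $h$, and that $\sup_x\|D^2u(x)\|_{\rm op}<\infty$.

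**Theorem 2.9 (Gaussian Data).** *Let $\mu$ be a Gaussian measure on a separable Hilbert space, with covariance eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$. The following are equivalent:*

1. *$k^2\lambda_k\to0$;*
2. *(1.1) holds almost surely for every $u\in C^2(X)$;*
3. *(1.1) holds almost surely for $u(x)=\|x-m_\mu\|^2$, where $m_\mu$ is the mean.*

**Remark 2.10.** Condition 1 is strictly weaker than $\sum_k\sqrt{\lambda_k}<\infty$. For the bridge in $H^{-\tau}$ we have $\lambda_k\asymp k^{-2-2\tau}$. The squared mean increment of $u=\|x\|_{H^{-\tau}}^2$ then contributes a term of order $\varepsilon^{2\tau/(1+\tau)}$ to the energy, by (4.13) below. So the choice $\tau=0.01$ does remove the extra term, but more slowly than $\varepsilon^{0.02}$.

## 3 Background Material

### 3.1 Gaussian Integration by Parts

Let $\gamma$ be a centered Gaussian measure on $X$ with covariance $\mathcal C$, where $\mathcal Ce_k=\lambda_ke_k$ and $\lambda_k>0$. Put $A=\mathcal C^{-1}$, and let $\Pi_m$ be the orthogonal projection onto $\operatorname{span}(e_1,\dots,e_m)$. Under Assumption 2.2, $A=-d^2/dt^2$ with a Dirichlet condition at $0$. The condition at $1$ is Neumann for Brownian motion and Dirichlet for the bridge.

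Consider a real- or $X$-valued map $\Phi$ defined on $X$, or on $C[0,1]$ in the path case. We call it *regular* if the following two conditions hold.

- Its restrictions to the affine spaces $v+\Pi_mX$ are $C^1$, with derivatives given by bounded operators $D\Phi(v)$ on $X$.
- The norms of $\Phi$ and $D\Phi$ have finite moments of all orders under $\gamma$.

The next lemma is a form of the standard divergence identities [13, Section 1.3].

**Lemma 3.1.** *Let $\Phi$ be regular and $X$-valued. Suppose that $\|A\Phi\|$ and the trace norm of $D\Phi$ have all moments. Put $\delta\Phi=\langle A\Phi,v\rangle-\operatorname{tr}D\Phi$. Then, for every regular real-valued $\Theta$,*
$$
\mathbb E_\gamma[\Theta\,\delta\Phi]=\mathbb E_\gamma\langle D\Theta,\Phi\rangle,\qquad
\mathbb E_\gamma(\delta\Phi)^2\le\mathbb E_\gamma\langle A\Phi,\Phi\rangle+\mathbb E_\gamma\|D\Phi\|_{\rm HS}^2.
$$

*Proof.* Replace $\Phi$ by $\Pi_m\Phi$ and condition on $(I-\Pi_m)v$. Integration by parts in $\mathbb R^m$ gives the first formula, and also
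$$
\mathbb E_\gamma(\delta\Pi_m\Phi)^2=\mathbb E_\gamma\sum_{k\le m}\lambda_k^{-1}\Phi_k^2+\mathbb E_\gamma\sum_{j,k\le m}\partial_j\Phi_k\,\partial_k\Phi_j.
$$
The last sum is at most $\|D\Phi\|_{\rm HS}^2$. Finally, $\delta\Pi_m\Phi\to\delta\Phi$ pointwise, with the dominating function $\|A\Phi\|\|v\|+\|D\Phi\|_{\rm tr}$. ∎

Now let Assumption 2.2 hold. We identify functions of $x=F\circ v$ with functions of $v$, and write
$$
s=F'\circ v=\sigma\circ x,\qquad \kappa=F''\circ v=(\sigma\sigma')\circ x.
$$
By Fernique's theorem, $\rho$ and $\rho^{-1}$ have all moments under $\gamma$.

A *cylindrical field* is a map $\Psi=\sum_{k\le m}\psi_k(\Pi_mv)e_k$ with $\psi_k\in C_b^\infty$. We say that $u\in L^2(\mu)$ has weak gradient $Du\in L^2(\mu;X)$ if
$$
\mathbb E_\gamma[u\,\delta\Psi]=\mathbb E_\gamma\langle Du,s\Psi\rangle\quad\text{for every cylindrical field }\Psi. \tag{3.1}
$$
The weak gradient is unique and defines a closed operator. By Lemma 3.1 it agrees with Definition 2.4 on $\mathcal T$.

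**Lemma 3.2.** *$\mathcal T$ is dense in $H^1(\mu)$ and in $L^2(\mu)$.*

*Proof.* Let $Q_m=\mathbb E_\gamma[\,\cdot\mid\Pi_mv]$. Since $\Pi_mv$ and $v-\Pi_mv$ are independent and centered, Jensen's inequality gives
$$
Q_m(\rho^{\pm1})\le\rho(\Pi_mv)^{\pm1}\,\mathbb E_\gamma e^{c_\rho|v-\Pi_mv|_\infty}\le\rho(\Pi_mv)^{\pm1}\,\mathbb E_\gamma e^{c_\rho|v|_\infty}.
$$
Thus $Q_m(\rho)Q_m(\rho^{-1})\le C$. Together with $|Q_mu|^2\le Q_m(\rho u^2)Q_m(\rho^{-1})$, this shows that the $Q_m$ are uniformly bounded on $L^2(\mu)$, and likewise on $L^2(\mu;X)$. By martingale convergence they tend to the identity on bounded functions, and hence strongly.

Let $u\in H^1(\mu)$. By (3.1), the function $Q_mu$ on $\mathbb R^m$ has distributional gradient $\Pi_mQ_m(sDu)$, which tends to $sDu$ in $L^2(\mu;X)$. The law of $\Pi_mv$ under $\rho\gamma$ has a continuous positive density. Cutting off and mollifying therefore approximates $Q_mu$ and its gradient using functions in $C_c^\infty(\mathbb R^m)$. These belong to $\mathcal T$, with $f_k(t,r)=e_k(t)F^{-1}(r)$. Density in $L^2(\mu)$ follows in the same way. ∎

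### 3.2 Technical Preliminary Results

Functions on $[0,1]$ are identified with multiplication operators. Integral operators and their kernels are denoted by the same letter.

**Lemma 3.3.** *Let $s:[0,1]\to[\sigma_-,\sigma_+]$ be continuous, $M=2s^2/\varepsilon^2$ and $R=(A+M)^{-1}$. With constants depending only on $\sigma_\pm$,*
$$
0\le R(t,r)\le C\varepsilon e^{-c|t-r|/\varepsilon},\qquad \int_0^1R(t,r)M(r)\,dr\le1.
$$
*Consequently $\|R\|_{L^q\to L^q}\le C\varepsilon^2$ for $1\le q\le\infty$, $\operatorname{tr}R\le C\varepsilon$, and $\|R\|_{\rm HS}^2\le C\varepsilon^3$. For $t\in(0,1)$ and $h\in X$, as $\varepsilon\to0$,*
$$
\frac{R(t,t)}\varepsilon\to\frac1{2\sqrt2\,s(t)},\qquad
\frac{(RMR)(t,t)}\varepsilon\to\frac1{4\sqrt2\,s(t)},\qquad
\|MRh-h\|\to0. \tag{3.2}
$$

*Proof.* Let $\omega=\sqrt2\sigma_-/\varepsilon$. By the maximum principle, $R$ is nonnegative and is at most
$$
(2\omega)^{-1}\big(e^{-\omega|t-r|}+e^{-\omega(2-t-r)}\big),
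$$
the Neumann Green function of $-d^2/dt^2+\omega^2$ on $(-\infty,1]$. The integral bound holds because the constant $1$ is a supersolution of $(A+M)f=M$. The norm bounds follow by integration and Mercer's theorem.

The function $k_\varepsilon(r)=\varepsilon^{-1}R(t,t+\varepsilon r)$ is bounded by $Ce^{-c|r|}$. It solves $-k_\varepsilon''+2s(t+\varepsilon r)^2k_\varepsilon=\delta_0$ on intervals that exhaust $\mathbb R$. The family is therefore locally equicontinuous. It converges to the unique bounded solution of the limit equation,
$$
k(r)=\frac{e^{-\sqrt2s(t)|r|}}{2\sqrt2\,s(t)}.
$$
The first two limits in (3.2) are $k(0)$ and $2s(t)^2\int k^2$. The third follows for continuous $h$ from $2s(t)^2\int k=1$, and for general $h$ by density. ∎

## 4 Asymptotics of Discrete and Nonlocal Functionals

Section 4.1 treats $n\to\infty$ at fixed $\varepsilon$. Sections 4.2, 4.3 and 4.4 prove Theorems 2.5, 2.7 and 2.9 respectively.

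### 4.1 Large Data Consistency Results

Since $W$ decreases with distance, Chebyshev's association inequality gives, for any probability measure $\nu$ and any $p\ge0$,
$$
\frac{\int\|y-x\|^pW(x,y)\,d\nu(y)}{\int W(x,y)\,d\nu(y)}\le\int\|y-x\|^p\,d\nu(y). \tag{4.1}
$$
For bounded $u$ and a single $\varepsilon$, the next lemma is in [16, Section 4.1].

**Lemma 4.1.** *Almost surely, $\mathcal E_{\varepsilon,n}(u)\to\mathcal E_\varepsilon(u)$ for all $\varepsilon>0$ and all continuous $u$ of polynomial growth.*

*Proof.* Almost surely the empirical measures $\mu_n$ converge weakly to $\mu$, and each of their moments stays bounded. Suppose first that $u$ is bounded, and put
$$
g_n(x)=\frac{\int|u(y)-u(x)|^2W(x,y)\,d\mu_n(y)}{\int W(x,y)\,d\mu_n(y)}.
$$
Define $g$ in the same way using $\mu$. If $x^n\to x$, both integrands converge uniformly in $y$, so $g_n(x^n)\to g(x)$. The $g_n$ are uniformly bounded. Skorokhod's representation theorem therefore gives $\int g_n\,d\mu_n\to\int g\,d\mu$, which is the claim.

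In general, let $u^\tau$ be the truncation of $u$ to $[-\tau,\tau]$, so that $|u-u^\tau|\le u^2/\tau$. By (4.1) and the moment bounds, $\mathcal E_{\varepsilon,n}(u-u^\tau)$ and $\mathcal E_\varepsilon(u-u^\tau)$ are at most $C/\tau^2$, with $C$ independent of $n$. Square roots of the energies are seminorms, so we may let $\tau\to\infty$. ∎

The functional $\mathcal E_\varepsilon$ is convex, and it is lower semicontinuous by Fatou's lemma. Hence $\mathcal E_\varepsilon(u)+\|u-\ell\|_{L^2(\mu)}^2$ has a unique minimizer, which we denote by $u^*_\varepsilon$.

**Lemma 4.2.** *For bounded $\ell$ and fixed $\varepsilon$, we have $\mathbb E\frac1n\sum_i|u_{\varepsilon,n}(x_i)-u^*_\varepsilon(x_i)|^2\to0$.*

*Proof.* By truncation, both minimizers are bounded by $\sup|\ell|$. Put
$$
r_i=\varepsilon^{-2}\sum_{j\ne i}(P_{ij}+P_{ji})\big(u^*_\varepsilon(x_i)-u^*_\varepsilon(x_j)\big)+u^*_\varepsilon(x_i)-\ell(x_i).
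$$
The same expression vanishes for $u_{\varepsilon,n}$. Subtracting and testing with $u^*_\varepsilon-u_{\varepsilon,n}$ bounds the expectation in the lemma by $2\sup|\ell|\,\mathbb E|r_1|$.

We have $nP_{12}\to p_\varepsilon(x_1,x_2)$ almost surely. Also $\mathbb E[nP_{12}]\le n/(n-1)$ by exchangeability, and $\mathbb Ep_\varepsilon(x_1,x_2)=1$. By Scheffé's lemma the convergence holds in $L^1$.

We may thus replace each $P_{ij}$ in $r_1$ by $p_\varepsilon(x_i,x_j)/n$, with an error that vanishes in $L^1$. The law of large numbers, conditional on $x_1$, then shows that $r_1$ converges in $L^1$ to
$$
\varepsilon^{-2}\int\big(p_\varepsilon(x_1,y)+p_\varepsilon(y,x_1)\big)\big(u^*_\varepsilon(x_1)-u^*_\varepsilon(y)\big)d\mu(y)+u^*_\varepsilon(x_1)-\ell(x_1).
$$
This is zero by the Euler–Lagrange equation for $u^*_\varepsilon$. ∎

### 4.2 Continuum Localization Limits

We first work with $\rho\equiv1$, and restore $\rho$ in Lemma 4.7. Take $\varepsilon\le1$. Let $v$ have law $\gamma$. Given $v$, let $w$ have law proportional to
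$$
\exp\Big(-\int_0^1V(t,w(t))\,dt\Big)\,d\gamma(w),\qquad V(t,r)=\varepsilon^{-2}\big(F(r)-F(v(t))\big)^2.
$$
Thus $y=F\circ w$ is a random neighbor of $x=F\circ v$. Write $\mathbb E_v$ for expectation given $v$, and put $z=w-v$ and $Z=|z|_\infty$.

For random variables, $\|\cdot\|_p$ is the $L^p$ norm under the joint law of $(v,w)$. We write $Y=O(\varepsilon^\alpha)$ if $\limsup_{\varepsilon\to0}\varepsilon^{-\alpha}\|Y\|_p<\infty$ for every $p<\infty$. We write $Y=o(\varepsilon^\alpha)$ if all these limits are zero. These orders multiply in the usual way and are preserved by $\mathbb E_v$. If $Y=O(\varepsilon^\alpha)$ and $\varepsilon^{-\alpha}Y\to0$ in probability, then $Y=o(\varepsilon^\alpha)$.

Let $M$ and $R$ be as in Lemma 3.3, with $s=F'\circ v$. Let $V'$ and $V''$ be the derivatives of $V$ in $r$ at $r=w(t)$, and put $N=V'-Mz$. Since $V'=2\varepsilon^{-2}(F(w)-F(v))F'(w)$, the bounds on $F$ give, pointwise in $t$,
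$$
|V''-M|\le CM|z|,\qquad |N|\le CMz^2,\qquad \Big|\frac NM-\frac{3\kappa}{2s}z^2\Big|\le C|z|^3. \tag{4.2}
$$

For $\phi,\psi$ in the Cameron–Martin space of $\gamma$, possibly depending on $v$, define
$$
S(\phi)=\int_0^1\phi'\,dw+\int_0^1V'\phi\,dt,\qquad \langle\phi,\psi\rangle_*=\int_0^1(\phi'\psi'+M\phi\psi)\,dt.
$$
Let $\partial_\phi$ be the derivative with respect to $w$ in direction $\phi$. For any polynomial $\Theta$ in finitely many of the variables $S(\psi)$, Cameron–Martin integration by parts and (4.2) give
$$
\mathbb E_v[S(\phi)\Theta]=\mathbb E_v[\partial_\phi\Theta],\qquad
|\partial_\phi S(\psi)-\langle\phi,\psi\rangle_*|\le CZ\|\phi\|_*\|\psi\|_*. \tag{4.3}
$$
Let $Z_p=(\mathbb E_vZ^p)^{1/p}$. It is finite, because the conditional law of $w$ has a bounded density with respect to $\gamma$. For even $p$, taking $\Theta=S(\phi)^{p-1}$ and applying Hölder's inequality yields
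$$
\big(\mathbb E_vS(\phi)^p\big)^{1/p}\le C\sqrt p\,\|\phi\|_*(1+Z_p)^{1/2}. \tag{4.4}
$$

The first step is to show that neighbors are uniformly close. The argument does not require $V$ to be convex.

**Lemma 4.3.** *We have $\|Z\|_p\le Cp\,\varepsilon^{1/4}$, with $C$ independent of $p\ge1$. Moreover $|z|_q=O(\varepsilon^{1/2})$ for every $q<\infty$.*

*Proof.* Let $K=2\sigma_+^2/\varepsilon^2$, $G=(A+K)^{-1}$ and $G_t=G(t,\cdot)$. By the mean value theorem, $V'=K(1-\vartheta)z$ for a function $\vartheta$ with $0\le\vartheta\le1-\sigma_-^2/\sigma_+^2$. Define
$$
\zeta=(I-KG)w+GV',\qquad \zeta^0=(I-KG)v.
$$
Both are continuous and vanish at $0$. Integration by parts in time gives $\zeta(t)=S(G_t)$ and $\zeta^0(t)=\int G_t'\,dv$. Furthermore,
$$
z=\zeta-\zeta^0+KG(\vartheta z).
$$
The kernel $KG$ is symmetric and nonnegative, with mass at most one by Lemma 3.3. It is thus a contraction on every $L^q$, and
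$$
|z|_q\le(\sigma_+/\sigma_-)^2\big(|\zeta|_q+|\zeta^0|_q\big),\qquad1\le q\le\infty. \tag{4.5}
$$

The function $G_t$ represents evaluation at $t$ for the norm $\|\phi\|_K^2=\int(\phi'^2+K\phi^2)$, which dominates $\|\phi\|_*^2$. Hence $\|G_t\|_K^2=G(t,t)\le C\varepsilon$ and $\|G_t-G_r\|_K^2\le|t-r|$. Combining these bounds,
$$
\|G_t-G_r\|_K\le C\varepsilon^{1/4}|t-r|^{1/4}.
$$
Bound $|\zeta|_\infty$ by the sum over $j\ge0$ of its largest increment over a dyadic interval of length $2^{-j}$. The series $\sum_j2^{j/p-j/4}$ is bounded uniformly in $p\ge8$. So (4.4) gives, for even $p\ge8$,
$$
(\mathbb E_v|\zeta|_\infty^p)^{1/p}\le C\sqrt p\,\varepsilon^{1/4}(1+Z_p)^{1/2}.
$$
The same argument for the Gaussian process $\zeta^0$ gives $\big\||\zeta^0|_\infty\big\|_p\le C\sqrt p\,\varepsilon^{1/4}$.

By (4.5) and Young's inequality, $Z_p\le Cp\,\varepsilon^{1/4}+C|\zeta^0|_\infty$. Taking $L^p$ norms proves the first claim. Then (4.4) gives $\|\zeta(t)\|_p\le C_p\varepsilon^{1/2}$ uniformly in $t$, and the same bound holds for $\zeta^0(t)$. The second claim follows from (4.5). ∎

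Next we decompose the displacement $z$. Put
$$
\xi=(I-RM)w+RV',\qquad\chi=(RM-I)v.
$$
Then
$$
z=\xi+\chi-RN. \tag{4.6}
$$
With $R_t=R(t,\cdot)$, and for any $f\in X$, we have
$$
\xi(t)=S(R_t),\quad\langle f,\xi\rangle=S(Rf),\quad\langle R_t,R_r\rangle_*=R(t,r),\quad\|Rf\|_*^2=\langle f,Rf\rangle. \tag{4.7}
$$
In particular $\mathbb E_v\xi=0$, and $\sup_t\|\xi(t)\|_p\le C_p\varepsilon^{1/2}$ by (4.4). Also $|RN|_q\le C|z^2|_q$ for $1\le q\le\infty$, and $\chi=\mathbb E_v[z+RN]$. Lemma 4.3 therefore gives, for $q<\infty$,
$$
|RN|_q=O(\varepsilon),\qquad|\xi|_q+|\chi|_q=O(\varepsilon^{1/2}),\qquad|\chi|_\infty=O(\varepsilon^{1/4}). \tag{4.8}
$$

We call a process $h(t)=\mathsf h(t,v(t))$ *admissible* if $\mathsf h$ is measurable, is $C^1$ in its second variable $r$, and satisfies $|\mathsf h|+|\partial_r\mathsf h|\le C(1+|r|)$. We then write $\dot h(t)=\partial_r\mathsf h(t,v(t))$. In the rest of this subsection, integrals with no indicated measure are over $t\in[0,1]$.

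**Lemma 4.4.** *For admissible $h$ and $g$,*
$$
\int h\chi=\frac\varepsilon{2\sqrt2}\int\frac1s\Big(\frac{2\kappa h}s-\dot h\Big)+o(\varepsilon),\qquad
\int g\chi^2=\frac\varepsilon{4\sqrt2}\int\frac gs+o(\varepsilon).
$$

*Proof.* All quantities here are functions of $v$, and $D$ denotes the derivative in $v$. Put $\dot M=2\kappa M/s$. The derivative of $R$ in direction $\phi$ is $-R(\dot M\phi)R$. It follows that
$$
D\chi[\phi]=(RM-I)\phi-R(\dot M\chi\phi).
$$
For $f=h$ or $f=g\chi$, let $\Phi=Rf$. The formulas for $D\Phi$ below show that Lemma 3.1 applies. Since $A\Phi=f-MRf$,
$$
\langle f,\chi\rangle=-\langle A\Phi,v\rangle=-\delta\Phi-\operatorname{tr}D\Phi. \tag{4.9}
$$

Take first $f=h$. Then $|\Phi|_\infty=O(\varepsilon^2)$, and $D\Phi$ is $R$ composed with multiplication by
$$
\dot h-\dot M\Phi=\dot h-\frac{2\kappa}sMRh.
$$
The supremum norm of this function is $O(1)$. By Lemma 3.3,
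$$
\|D\Phi\|_{\rm HS}^2=O(\varepsilon^3),\qquad\langle A\Phi,\Phi\rangle=\langle h-MRh,Rh\rangle=o(\varepsilon^2).
$$
Lemma 3.1 now shows that $\varepsilon^{-1}\delta\Phi\to0$ in $L^2$. By (3.2),
$$
\operatorname{tr}D\Phi=\int R(t,t)\Big(\dot h-\frac{2\kappa}sMRh\Big)=\frac\varepsilon{2\sqrt2}\int\frac1s\Big(\dot h-\frac{2\kappa h}s\Big)+o(\varepsilon).
$$

For the first formula it remains to check that $Y=\langle h,\chi\rangle$ is $O(\varepsilon)$. Since $\|D\chi\|_{\rm op}=O(1)$,
$$
\langle DY,\Phi\rangle=\langle\dot h\Phi,\chi\rangle+\langle h,D\chi[\Phi]\rangle=O(\varepsilon^2).
$$
For even $p$, (4.9) and Lemma 3.1 give
$$
\mathbb EY^p=-(p-1)\,\mathbb E\big[Y^{p-2}\langle DY,\Phi\rangle\big]-\mathbb E\big[Y^{p-1}\operatorname{tr}D\Phi\big].
$$
By Hölder's inequality, $\|Y\|_p^2\le C_p(\varepsilon^2+\varepsilon\|Y\|_p)$. Thus $Y=O(\varepsilon)$.

Now take $f=g\chi$. Then $D\Phi=Rg(RM-I)+RT$, where
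$$
T\phi=(\dot g\chi-\dot M\Phi)\phi-gR(\dot M\chi\phi).
$$
By (4.8), $\|T\|_{\rm op}=O(\varepsilon^{1/4})$. Both $\|D\Phi\|_{\rm HS}^2$ and $\langle A\Phi,\Phi\rangle\le\langle f,Rf\rangle$ are $O(\varepsilon^3)$. So again $\varepsilon^{-1}\delta\Phi\to0$ in $L^2$. Finally,
$$
-\operatorname{tr}D\Phi=\int g\,\big(R(t,t)-(RMR)(t,t)\big)+O(\varepsilon^{5/4})=\frac\varepsilon{4\sqrt2}\int\frac gs+o(\varepsilon).
$$
Since $\int g\chi^2=O(\varepsilon)$ by (4.8), the second formula follows from (4.9). ∎

**Lemma 4.5.** *For admissible $g$,*
$$
\int g\xi^2=\frac\varepsilon{2\sqrt2}\int\frac gs+o(\varepsilon),\qquad\int g\chi\xi=O(\varepsilon^{3/2}).
$$

*Proof.* The second integral equals $S(R(g\chi))$, and $\|R(g\chi)\|_*\le C\varepsilon\|g\chi\|$. The bound follows from (4.4) and (4.8).

For the first, put $U_t=\xi(t)^2-R(t,t)$ and $H(t,r)=\partial_{R_t}\xi(r)$. By (4.3) and (4.7), $|H(t,r)-R(t,r)|\le C\varepsilon Z$. Taking $\phi=R_t$ and $\Theta=\xi(t)U_r$ in (4.3) gives
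$$
\mathbb E_v[U_tU_r]=\mathbb E_v\big[(H(t,t)-R(t,t))U_r+2\xi(t)\xi(r)H(t,r)\big].
$$
Multiply by $g(t)g(r)$ and integrate. Lemmas 3.3 and 4.3 yield
$$
\mathbb E\Big(\int gU\Big)^2\le C\varepsilon^{9/4}+C\varepsilon^2\iint e^{-c|t-r|/\varepsilon}\,dt\,dr\le C\varepsilon^{9/4}.
$$
Now apply (3.2), together with the bound $\int g\xi^2=O(\varepsilon)$. ∎

Combining the two lemmas gives the expansion on which both limit theorems rest.

**Proposition 4.6.** *For admissible $h$ and $g$,*
$$
\int(hz+gz^2)=\langle h,\xi\rangle+\frac\varepsilon{8\sqrt2}\int\frac1s\Big(6g-4\dot h-\frac{\kappa h}s\Big)+o(\varepsilon).
$$

*Proof.* By (4.6), (4.8) and Lemmas 4.4 and 4.5,
$$
\int gz^2=\int g(\xi+\chi)^2+O(\varepsilon^{3/2})=\frac\varepsilon{8\sqrt2}\int\frac{6g}s+o(\varepsilon). \tag{4.10}
$$
Next, $\langle h,RN\rangle=\langle MRh,N/M\rangle$, where $\|MRh-h\|=o(1)$ and $\|N/M\|=O(\varepsilon)$. The process $3\kappa h/(2s)$ is admissible. So (4.2) and (4.10) give
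$$
\langle h,RN\rangle=\int\frac{3\kappa h}{2s}z^2+o(\varepsilon)=\frac\varepsilon{8\sqrt2}\int\frac{9\kappa h}{s^2}+o(\varepsilon).
$$
Substitute this and Lemma 4.4 into $\int hz=\langle h,\xi\rangle+\langle h,\chi\rangle-\langle h,RN\rangle$, and add (4.10). ∎

We now restore the density. From here on $P_\varepsilon$ and $\operatorname{Var}_x$ refer to the measure $\mu$ of Assumption 2.2. The symbols $\mathbb E_v$, $O$ and $o$ keep their meaning.

**Lemma 4.7.** *Suppose that $Y=\langle f,\xi\rangle+\varepsilon\beta+o(\varepsilon)$. Here $f\in X$ and $\beta\in\mathbb R$ are functions of $v$ that have all moments and do not depend on $\varepsilon$. Then, in every $L^p(\mu)$ with $p<\infty$,*
$$
\frac1\varepsilon\int Yp_\varepsilon(x,y)\,d\mu(y)\to\beta,\qquad\frac{\operatorname{Var}_x(Y)}{\varepsilon^2}\to\frac12\Big\|\frac fs\Big\|^2.
$$

*Proof.* By (4.4) and (4.7), $\langle f,\xi\rangle=O(\varepsilon)$. Its mean given $v$ is zero. By (4.3) and (3.2),
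$$
\mathbb E_v\langle f,\xi\rangle^2=\langle f,Rf\rangle+o(\varepsilon^2)=\tfrac12\varepsilon^2\|f/s\|^2+o(\varepsilon^2).
$$
This proves the lemma when $\rho\equiv1$.

In general, integration against $p_\varepsilon(x,y)\,d\mu(y)$ is the operation $\mathbb E_v[\Lambda\,\cdot\,]$, where $\Lambda=\rho(w)/\mathbb E_v\rho(w)$. Expanding the exponential and using Lemma 4.3 shows that $\mathbb Ee^{qZ}\to1$ for every $q>0$. By Assumption 2.2 and Jensen's inequality,
$$
e^{-c_\rho Z}\big/\mathbb E_ve^{c_\rho Z}\le\Lambda\le e^{c_\rho Z}\,\mathbb E_ve^{c_\rho Z}.
$$
Thus $\Lambda=1+o(1)$, and $\mathbb E_v[\Lambda Y^j]=\mathbb E_vY^j+o(\varepsilon^j)$ for $j=1,2$. Finally, convergence in every $L^p(\gamma)$ implies convergence in every $L^p(\rho\gamma)$. ∎

*Proof of Theorem 2.5.* Consider one of the integrals $I_l$, and write $f=f_l$. Let $h$ be the derivative of $r\mapsto f(t,F(r))$ at $r=v(t)$. Then
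$$
h=sf',\qquad\dot h=s^2f''+\kappa f',
$$
with $f'$ and $f''$ evaluated at $(t,x(t))$. Both $h$ and $\dot h$ are admissible. By Taylor's theorem and Lemma 4.3,
$$
I_l(y)-I_l(x)=\int\big(hz+\tfrac12\dot hz^2\big)+O(\varepsilon^{3/2}).
$$
Apply Proposition 4.6 with $g=\dot h/2$. Since
$$
\frac1s\Big(\dot h+\frac{\kappa h}s\Big)=\sigma(x)f''+2\sigma'(x)f',
$$
we obtain the following expansion for $u=I_l$:
$$
u(y)-u(x)=\langle sDu(x),\xi\rangle-\frac\varepsilon{8\sqrt2}\Delta_\sigma u(x)+o(\varepsilon). \tag{4.11}
$$
In particular, each increment $I_l(y)-I_l(x)$ is $O(\varepsilon)$. Linearizing $\varphi$ therefore makes an error $O(\varepsilon^2)$, and (4.11) holds for every $u\in\mathcal T$.

Lemma 4.7 now gives (2.1). Then (2.2) follows from Lemma 4.1 and the identity
$$
\mathcal E_\varepsilon(u)=\frac1{\varepsilon^2}\int\big[\operatorname{Var}_x(u)+(u-P_\varepsilon u)^2\big]\,d\mu. \tag{4.12}
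$$
∎

### 4.3 Variational Limits

*Proof of Theorem 2.7, part 1.* Fix a cylindrical field $\Psi$. For each $k$,
$$
\langle se_k,y-x\rangle=\int\big(s^2e_kz+\tfrac12s\kappa e_kz^2\big)+O(\varepsilon^{3/2}).
$$
By Proposition 4.6, the variable $Y=\langle s\Psi,y-x\rangle$ has the form required in Lemma 4.7, with $f=s^2\Psi$. Therefore
$$
\omega_\varepsilon(x)^2:=\varepsilon^{-2}\operatorname{Var}_x\langle s\Psi,y\rangle\to\tfrac12\|s\Psi\|^2
$$
in every $L^p(\mu)$ with $p<\infty$.

Let $u$ be bounded and measurable. Then $P_\varepsilon u$ is $C^1$ on $X$, and
$$
\langle DP_\varepsilon u(x),h\rangle=2\varepsilon^{-2}\operatorname{Cov}_x\big(u(y),\langle h,y\rangle\big).
$$
By (4.1) this gradient has at most linear growth. Lemma 3.1, applied with $\Theta=P_\varepsilon u(F\circ v)$, gives
$$
\mathbb E_\gamma[u\,\delta\Psi]=\mathbb E_\gamma[(u-P_\varepsilon u)\,\delta\Psi]+2\varepsilon^{-2}\,\mathbb E_\gamma\operatorname{Cov}_x\big(u(y),\langle s\Psi,y\rangle\big).
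$$
By the Cauchy–Schwarz inequality and (4.12),
$$
|\mathbb E_\gamma[u\,\delta\Psi]|\le\sqrt{\mathcal E_\varepsilon(u)}\,\Big(\varepsilon\|\rho^{-1}\delta\Psi\|_{L^2(\mu)}+2\|\rho^{-1}\omega_\varepsilon\|_{L^2(\mu)}\Big).
$$
Truncation does not increase $\mathcal E_\varepsilon$, so this inequality extends to all $u\in L^2(\mu)$.

Now let $u_\varepsilon\to u$ weakly, with $E=\liminf\mathcal E_\varepsilon(u_\varepsilon)<\infty$. Passing to the limit gives
$$
|\mathbb E_\gamma[u\,\delta\Psi]|\le\sqrt{2E}\,\|\rho^{-1}s\Psi\|_{L^2(\mu;X)}
$$
for every cylindrical field $\Psi$. The Riesz representation theorem provides $Du$ satisfying (3.1), with $\int\|Du\|^2d\mu\le2E$. Thus $\mathcal D(u)\le E$. ∎

By Theorem 2.5, constant sequences are in general not recovery sequences. We correct them using functions that are small in $H^1(\mu)$ but have Lévy Laplacian equal to one.

*Proof of Theorem 2.7, part 2.* Let $\mathcal E^+(u)$ be the infimum of $\limsup\mathcal E_\varepsilon(u_\varepsilon)$ over all families $u_\varepsilon\to u$ in $L^2(\mu)$. By the usual diagonal argument, the infimum is attained and $\mathcal E^+$ is lower semicontinuous. In view of part 1 and Lemma 3.2, it suffices to show that $\mathcal E^+\le\mathcal D$ on $\mathcal T$. By (2.1) and (4.12), we already know that $\mathcal E^+\le\mathcal E_0$ there.

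Put
$$
q_m(x)=\frac12\int_0^1x(t)^2\,dt-\frac12\sum_{k\le m}\langle x,e_k\rangle^2,\qquad\Sigma(x)=\int_0^1\sigma(x(t))\,dt.
$$
Then $q_m\in\mathcal T$, $Dq_m=(I-\Pi_m)x$ and $D_L^2q_m\equiv1$. Hence $q_m\to0$, $\|Dq_m\|\to0$ and $\Delta_\sigma q_m\to\Sigma$ in every $L^p(\mu)$ with $p<\infty$.

For $u,\phi\in\mathcal T$, let $u_m=u-\phi q_m$. Then $u_m\to u$ in $H^1(\mu)$. Definition 2.4 shows that $\Delta_\sigma$ obeys the Leibniz rule, so
$$
\Delta_\sigma u_m=\Delta_\sigma u-\phi\,\Delta_\sigma q_m-q_m\Delta_\sigma\phi\to\Delta_\sigma u-\phi\Sigma\quad\text{in }L^2(\mu).
$$
By lower semicontinuity,
$$
\mathcal E^+(u)\le\lim_m\mathcal E_0(u_m)=\mathcal D(u)+\frac1{128}\int(\Delta_\sigma u-\phi\Sigma)^2\,d\mu.
$$
Since $\sigma_-\le\Sigma\le\sigma_+$ and $\mathcal T$ is dense in $L^2(\mu)$, the choice of $\phi$ makes the last term as small as we like. ∎

*Proof of Corollary 2.8.* By Theorem 2.7, every weak limit point of the bounded family $u^*_\varepsilon$ is $u_*$, and the minimum values converge. Both terms of the objective satisfy a liminf inequality, so each converges separately. In particular $\|u^*_\varepsilon-\ell\|_{L^2(\mu)}\to\|u_*-\ell\|_{L^2(\mu)}$, and the convergence is strong. Part 1 now follows from Lemma 4.2.

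For part 2, choose a basis of $\mathcal V$. In these coordinates $J_{\varepsilon,n}$ is a quadratic polynomial. By Theorem 2.5, polarization and the law of large numbers, its coefficients converge to those of $\mathcal E_0+\|\cdot-\ell\|_{L^2(\mu)}^2$. The quadratic part is positive definite after each of the two limits, so the minimizers converge. ∎

### 4.4 The Threshold for Gaussian Data

*Proof of Theorem 2.9.* By translation we may take $m_\mu=0$, and by Lemma 4.1 we may work with $\mathcal E_\varepsilon$. Let $\mathcal C$ be the covariance of $\mu$, and put $B=\varepsilon^2(\varepsilon^2+2\mathcal C)^{-1}$. The conjugacy formula of [16, Section 3.2] states that $p_\varepsilon(x,y)\,d\mu(y)$ is Gaussian with mean $(I-B)x$ and covariance $\mathcal CB$. We can therefore write $y=x-Bx+\eta$, where $\eta\sim\mathcal N(0,\mathcal CB)$ is independent of $x$.

*1 implies 2.* Put
$$
\theta_\varepsilon=\frac{\operatorname{tr}(\mathcal CB)}\varepsilon=\sum_k\frac{\varepsilon\lambda_k}{\varepsilon^2+2\lambda_k}.
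$$
Given $a>0$, choose $k_0$ such that $\lambda_k\le a^2/k^2$ for $k>k_0$. Then
$$
\theta_\varepsilon\le\frac{k_0\varepsilon}2+\int_0^\infty\frac{\varepsilon a^2\,dr}{\varepsilon^2r^2+2a^2}=\frac{k_0\varepsilon}2+\frac{\pi a}{2\sqrt2}.
$$
Hence $\theta_\varepsilon\to0$. By Taylor's theorem,
$$
u(y)-u(x)=\langle Du(x),\eta\rangle-\langle Du(x),Bx\rangle+\mathcal R,\qquad|\mathcal R|\le C\|y-x\|^2.
$$
The vector $y-x$ is centered Gaussian with covariance at most $2\mathcal CB$. Therefore $\mathbb E\mathcal R^2\le C\varepsilon^2\theta_\varepsilon^2$.

For the middle term, apply Lemma 3.1 with $\gamma=\mu$ and $\Phi=\mathcal CB\,Du$. We have $\langle Du,Bx\rangle=\delta\Phi+\operatorname{tr}D\Phi$, and the trace norm of $D\Phi=\mathcal CB\,D^2u$ is at most $C\varepsilon\theta_\varepsilon$. Thus
$$
\varepsilon^{-2}\,\mathbb E\langle Du,Bx\rangle^2\le C\theta_\varepsilon^2+2\,\mathbb E\sum_k\frac{\varepsilon^2\lambda_k}{(\varepsilon^2+2\lambda_k)^2}\langle Du,e_k\rangle^2.
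$$
The coefficients in the sum are at most $1/8$ and tend to zero, so the right side tends to zero.

For the first term, $\varepsilon^{-2}\mathbb E\langle Du,\eta\rangle^2=\varepsilon^{-2}\mathbb E\langle\mathcal CB\,Du,Du\rangle\to\mathcal D(u)$ by monotone convergence. This proves (1.1).

*2 implies 3.* This is immediate.

*3 implies 1.* For $u=\|x\|^2$,
$$
\varepsilon^{-2}\int\operatorname{Var}_x(u)\,d\mu\ge4\varepsilon^{-2}\operatorname{tr}\big(\mathcal C^2B(I-B)^2\big)\to2\operatorname{tr}\mathcal C=\mathcal D(u).
$$
By (4.12) and Jensen's inequality, statement 3 forces the following quantity to tend to zero:
$$
\frac1\varepsilon\int(u-P_\varepsilon u)\,d\mu=\frac{\operatorname{tr}(\mathcal CB(I-B))}\varepsilon=\sum_k\frac{2\varepsilon\lambda_k^2}{(\varepsilon^2+2\lambda_k)^2}. \tag{4.13}
$$
When $\varepsilon^2=\lambda_m$, each of the first $m$ terms is at least $2\varepsilon/9$. Therefore $m\sqrt{\lambda_m}\to0$. ∎

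**Remark 4.8.** The quantity $\varepsilon^{-2}\mathbb E\langle Du,Bx\rangle^2$ is the term called $\mathrm{VI}_\varepsilon$ in [16, Section 4.2]. The estimate printed there omits a square. With the square restored, the Cauchy–Schwarz inequality gives a multiple of $\sum_k\varepsilon^2\lambda_k/(\varepsilon^2+2\lambda_k)^2$, which does not tend to zero. The integration by parts above supplies the necessary cancellation.

## 5 Conclusions

For diffusion paths compared in $L^2$, the increment of a smooth function along a random edge has a mean of the same order as its standard deviation. The variance gives the Dirichlet energy and the mean gives a weighted Lévy Laplacian. A fixed model is penalized for both, whereas unrestricted minimization removes the second by a vanishing perturbation. By (2.1) and (4.12), the extra term can also be removed by measuring increments from the local average $P_\varepsilon u(x)$ in place of $u(x)$.

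We have not obtained rates of convergence or treated joint limits in $n$ and $\varepsilon$. Our proof also uses the reduction of a scalar diffusion to unit volatility, which is generally unavailable for vector-valued paths.

Finally, $\Delta_\sigma$ obeys the Leibniz rule and so behaves like a first-order operator. This suggests that for nonconstant volatility the random walk with transition matrix $P$ follows a deterministic flow over times of order $1/\varepsilon$. Theorem 2.5 describes only its first step, and the behavior over many steps remains open.
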